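# ADAPTIVE CONTROL WITH ASYMPTOTICALLY WHITE NOISE: WHERE THE SCALAR "BET ON THE BEST" CONTROLLER FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittanti and Campi proved that their "Bet On the Best" (BOB) controller attains the optimal long-term average quadratic cost for a scalar linear system with white Gaussian noise. We give the noise a lag-one covariance $\varepsilon t^{-\gamma}$, which dies out and leaves the optimal cost unchanged. When no model is unfalsified, the controller uses constrained least squares.

Let the true parameter be interior to the model set, with a nonzero pole. If $0<\gamma<1/4$ and $\varepsilon$ has the sign of the pole, BOB is strictly suboptimal with probability one, however small $\varepsilon$ is. If $\gamma\ge1/4$, it is optimal with probability tending to one as $\varepsilon\to0$. For $\gamma<1/4$, the cost also has positive probability of being arbitrarily close to that of any interior false equilibrium of certainty equivalence whose pole has the sign of $\varepsilon$. Enlarging the unfalsified set polynomially only moves the threshold.

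**Key words:** adaptive control; optimism; colored noise; long-term average cost; robustness.

## 1. Introduction: an overview of what optimism requires from the noise.

A certainty equivalent controller can settle on a wrong model that predicts the closed loop correctly. The data then confirm the model, while the cost stays above its optimal value. See Lai and Robbins (1982) and, for linear quadratic control, Polderman (1986). Following the economics literature, e.g. Cho et al. (2002), we call such models *self-confirming*.

Kumar and Becker (1982) overcame this difficulty by favoring models with a low optimal cost, and Campi and Kumar (1998) developed the method for linear systems with a compact parameter set. Bittanti and Campi (2006), henceforth BC, formulated it as the BOB principle: use the cheapest model that the data have not falsified. Their Theorem 3 proves almost sure optimality for scalar systems with white Gaussian noise, without any probing signal.

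Later work has added multivariable systems and regret bounds. See Abbasi-Yadkori and Szepesvári (2011), Lale et al. (2022) and Mete et al. (2022). These results assume martingale difference noise, and the last paper closes by asking for robustness to be re-examined.

Adaptive laws are known to be sensitive to persistent modeling errors, Rohrs et al. (1985), and to suitably constructed bounded disturbances, Xu and Li (2019). Optimistic rules can be exploited by an adversary who reacts to their decisions, as in Jun et al. (2018) for bandits and Ho (2026) for scalar control. These results do not say what happens when the modeling error is fixed in advance and vanishes with time. An average cost ignores transients, so one might expect such an error to be harmless.

**Objective of this paper**

We show that this expectation is false for the controller of BC, and we find the critical decay rate. Consider any interior true parameter with a nonzero pole, and a noise correlation of the same sign as the pole. If the correlation decays as $t^{-\gamma}$ with $\gamma<1/4$, the optimal cost is attained with probability zero. If $\gamma\ge1/4$, it is attained with probability close to one when the correlation is small. We know of no earlier result in which a vanishing, nonreactive perturbation makes an optimistic controller fail almost surely. Our results concern scalar systems, updating at every step, and nonstationary coloring.

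**Structure of the paper**

Section 2 gives the setting and Section 3 the results. Section 4 measures the excitation that optimism creates and proves the positive result. Section 5 proves the negative results. Two technical proofs are in the appendices.

## 2. The adaptive control setting.

Consider the system
$$x_{t+1}=a^\circ x_t+b^\circ u_t+\nu_{t+1},\qquad \nu_{t+1}=w_{t+1}+\varepsilon_tw_t,\qquad \varepsilon_t=\varepsilon t^{-\gamma},\tag{1}$$
where $\gamma>0$, $x_1$ is deterministic and the $w_t$ are i.i.d. $N(0,1)$. The state is observed, and $\mathcal F_t=\sigma(w_1,\dots,w_t)$. The parameter $\theta^\circ=(a^\circ,b^\circ)$ lies in a known compact set $\Theta$ on which $b\ne0$. The cost is
$$J=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N(qx_t^2+u_t^2),\qquad q>0.$$

For $\theta=(a,b)$, let $p=p(\theta)$ be the positive root of $p=q+a^2p/(1+b^2p)$. This is the optimal cost of model $\theta$ under white noise. The optimal closed-loop pole and gain are
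$$f(\theta)=\frac a{1+b^2p},\qquad K(\theta)=-bpf(\theta).$$
These functions are smooth for $b\neq0$, and $\max_\Theta|f|<1$. We write $p^\circ,f^\circ,K^\circ$ for their values at $\theta^\circ$.

Completing the square gives
$$qx^2+u^2+p(ax+bu)^2-px^2=(1+b^2p)(u-K(\theta)x)^2.\tag{2}$$
Put $F(K,f)=(q+K^2)/(1-f^2)$. For every stabilizing gain $K$, (2) yields
$$F(K,a+bK)-p(\theta)=\frac{1+b^2p}{1-(a+bK)^2}\,(K-K(\theta))^2.\tag{3}$$
Each pair $(K,f)$ with $K\ne0$ and $0<|f|<1$ is the optimal pair of exactly one model, namely
$$b=-\frac K{fF(K,f)},\qquad a=f-bK.\tag{4}$$
Differentiating (3), and then $K=-bpf$, gives
$$\nabla p=g(\theta)\,(1,K(\theta)),\qquad \nabla K\cdot(-K(\theta),1)=-\kappa(\theta),\tag{5}$$
where $g=2pf/(1-f^2)$ and $\kappa=pf/(1+b^2p)$ both have the sign of $a$.

Let $\phi_k=(x_k,u_k)^T$, $V_t=\sum_{k<t}\phi_k\phi_k^T$ and $n_t=\sum_{k<t}x_k^2$. Let $\hat\theta_t$ minimize $\sum_{k<t}(x_{k+1}-\theta\cdot\phi_k)^2$ over $\mathbb R^2$. Fix $0\le\alpha<1$ and $s>1$, and set
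$$\mu_t=n_t^\alpha\log^sn_t,$$
with any fixed positive value while $n_t\le e$.

**Adaptive control method**

At time $t$:

1. form $U_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{V_t}^2\le\mu_t\}$;
2. let $\theta_t$ minimize $p$ on $U_t$ or, if $U_t$ is empty, minimize $\|\theta-\hat\theta_t\|_{V_t}$ on $\Theta$;
3. apply $u_t=K_tx_t$, where $K_t=K(\theta_t)$.

Ties are broken by any measurable rule. The method of BC is the case $\alpha=0$, $1<s<2$. They do not specify a rule for empty $U_t$, which under white noise occurs only finitely often.

We use the following inequality, from Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\psi_k$ be $\mathcal F_k$-measurable vectors, $G_t=\sum_{k<t}\psi_k\psi_k^T$ and $c_0>0$. With probability at least $1-\pi$, for all $t$,
$$\Big\|\sum_{k<t}\psi_kw_{k+1}\Big\|^2_{(c_0I+G_t)^{-1}}\le\log\det(I+G_t/c_0)+2\log(1/\pi).\tag{6}$$

The coloring does not change the optimal cost.

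**LEMMA 1.** *For any control law, almost surely $J\ge p^\circ$, with equality if and only if*
$$\sum_{t\le N}(u_t-K^\circ x_t)^2=o(N).\tag{7}$$

*Proof.* Suppose $J<\infty$. By (6) and the strong law,
$$\sum_{t\le N}\big[x_{t+1}^2-(a^\circ x_t+b^\circ u_t)^2\big]=N+o(N).$$
Summing (2) therefore gives
$$\sum_{t\le N}(qx_t^2+u_t^2)=p^\circ N+(1+b^{\circ2}p^\circ)\sum_{t\le N}(u_t-K^\circ x_t)^2-p^\circ x_{N+1}^2+o(N).$$
Each interval $[N,2N]$ contains an $N'$ with $x_{N'+1}=O(1)$. Evaluating at $N'$ proves $J\ge p^\circ$ and the necessity of (7). Conversely, under (7), $x_t$ differs from the solution of $x'_{t+1}=f^\circ x'_t+w_{t+1}$ by a signal of zero average power, so $J=p^\circ$. □

## 3. The limit of the BOB controller.

Call $\theta^*=(a^*,b^*)$ *self-confirming* if $f(\theta^*)=a^\circ+b^\circ K(\theta^*)$. If also $a^*\ne0$ and $\theta^*\ne\theta^\circ$, then $p(\theta^*)>p^\circ$ by (3) and (4).

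**EXAMPLE 1.** BC motivate their method with $q=25/24$, $\theta^\circ=(0,-3/5)$ and $\theta^*=(1,1)$. Certainty equivalence can stick at $\theta^*$ and pay $5/3$ instead of $25/24$. Take any admissible $\Theta$ that contains $\theta^\circ$ and a neighborhood of $\theta^*$. Under white noise, their controller pays $25/24$ almost surely. Under the noise $w_{t+1}+\varepsilon t^{-1/5}w_t$, for every $\varepsilon>0$, Theorem 2 below shows that it pays arbitrarily close to $5/3$ with positive probability. □

Our main result is that failure can be certain.

**THEOREM 1.** *Let $\theta^\circ\in\operatorname{int}\Theta$, $\varepsilon a^\circ>0$ and $\gamma<(1-\alpha)/4$. Then $J>p^\circ$ almost surely.*

Theorem 1 gives no lower bound on the size of the loss. The next result shows that losses independent of $|\varepsilon|$ occur.

**THEOREM 2.** *Let $\gamma<(1-\alpha)/4$. Let $\theta^*\in\operatorname{int}\Theta$ be self-confirming, with $\theta^*\ne\theta^\circ$ and $\varepsilon a^*>0$. Then, for every $\eta>0$,*
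$$P\{|J-p(\theta^*)|<\eta\}>0.$$

The exponent cannot be improved.

**THEOREM 3.** *Let $\theta^\circ\in\operatorname{int}\Theta$ and $a^\circ\ne0$.*

*i) If $\varepsilon=0$ or $\gamma\ge(1-\alpha)/2$, then $J=p^\circ$ almost surely.*

*ii) If $\gamma\ge(1-\alpha)/4$, then $P\{J=p^\circ\}\to1$ as $\varepsilon\to0$.*

### 3.1. Discussion.

For each $\gamma$ some radius in our family works, but no radius works for all $\gamma$. Theorem 1 applies even when $\Theta$ is an arbitrarily small disc around $\theta^\circ$. For a suitable larger $\Theta$, the loss in Theorem 2 is as large as desired: apply (4) to a gain that barely stabilizes the true system.

Falsification of the true parameter does not by itself explain the failure. For $\varepsilon\ne0$ and $(1-\alpha)/4\le\gamma<(1-\alpha)/2$, formula (13) below shows that $\theta^\circ$ is eventually outside $U_t$ even on the optimal sample paths.

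Informally, the mechanism is the following. As the correlation fades, the loop behaves slightly better than past data predict. Least squares credits the improvement to the difference between the present gain and the past gains. The controller therefore moves its gain further in the same direction, until the harm done offsets the improvement. Optimism starts this process, because it does not let the gain stay constant.

## 4. The excitation created by optimism.

Below, $c$ and $C$ are positive constants that may change from line to line.

### 4.1. Least squares in centered coordinates.

Define
$$\bar K_t=\frac1{n_t}\sum_{k<t}x_k^2K_k,\qquad \lambda_t=\sum_{k<t}x_k^2(K_k-\bar K_t)^2,\qquad v_t=\frac{\lambda_t}{n_t},\qquad d_t=\Big(\frac{\mu_t}{n_t}\Big)^{1/4}.$$
Then $\det V_t=n_t\lambda_t$. Since the gains are bounded,
$$\|(a,b)\|_{V_t}^2=n_t(a+b\bar K_t)^2+\lambda_tb^2\ge c\lambda_t(a^2+b^2).\tag{8}$$
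When $\lambda_t>0$, the estimation error is
$$\hat\theta_t-\theta^\circ=r_t(1,0)+\beta_t(-\bar K_t,1),\tag{9}$$
where $n_tr_t=\sum_{k<t}x_k\nu_{k+1}$ and $\lambda_t\beta_t=\sum_{k<t}x_k(K_k-\bar K_t)\nu_{k+1}$.

Put $z_t=K_t-\bar K_t$, $\tilde z_t=z_tn_t/n_{t+1}$ and $e_t=x_t\nu_{t+1}-r_tx_t^2$. Direct calculation gives
$$\begin{aligned}\bar K_{t+1}-\bar K_t&=x_t^2z_t/n_{t+1},& r_{t+1}-r_t&=e_t/n_{t+1},\\ \lambda_{t+1}-\lambda_t&=x_t^2z_t\tilde z_t,& \lambda_{t+1}\beta_{t+1}-\lambda_t\beta_t&=\tilde z_te_t.\end{aligned}\tag{10}$$

Since $|x_{k+1}-\nu_{k+1}|\le C|x_k|$, almost surely for large $t$,
$$n_t\ge ct,\qquad n_{t+1}\le C_1n_t,\tag{11}$$
with deterministic constants.

The quantity $\|\hat\theta_t-\theta^\circ\|_{V_t}$ is the length of the projection of the noise vector onto the span of the regressors. The range of $V_t$ is eventually constant, and on it $V_t$ dominates a fixed random multiple of $I+V_t$. Hence (6) gives
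$$\|\hat\theta_t-\theta^\circ\|_{V_t}^2=O\Big(\log n_t+\sum_{k<t}\varepsilon_k^2w_k^2\Big)\quad\text{a.s.}\tag{12}$$

Finally, suppose $\varepsilon\ne0$, $\gamma<1/2$ and $J=p^\circ$, and put $\sigma^2=1/(1-f^{\circ2})$. The last step in the proof of Lemma 1 gives $n_t\sim\sigma^2t$ and $\sum_{k<t}x_kw_k\sim t$. By (6), $\sum_{k<t}x_kw_{k+1}=O(\sqrt{t\log t})$. Using (7) and summation by parts, we obtain almost surely on this event
$$n_t\sim\sigma^2t,\qquad \bar K_t\to K^\circ,\qquad v_t\to0,\qquad \sigma^2r_t\sim\frac{\varepsilon_t}{1-\gamma}.\tag{13}$$

### 4.2. A lower bound on the variation of the gain.

That cost minimization over a confidence region can force consistency is an idea of Levanony and Caines, described in Section 3.2 of BC. We need a quantitative version that holds even when the true parameter is falsified.

**LEMMA 2.** *Let $\theta^*\in\operatorname{int}\Theta$ with $a^*\ne0$. There are a ball $\mathcal B\subset\Theta$ centered at $\theta^*$ and constants $c,C$ such that, whenever $U_t$ meets $\mathcal B$,*
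$$z_t^2\ge c\min\{1,\mu_t/\lambda_t\}-Cd_t^2.\tag{14}$$

*Proof.* Choose $\mathcal B$ so that the ball $2\mathcal B$ of twice the radius lies in $\Theta$ and $|\kappa|\ge c$ on it. We may assume that $z_t^2+d_t^2$ is smaller than a suitable constant, since otherwise (14) is immediate.

Put $\delta=\sqrt{\mu_t/\lambda_t}$. By (8), the ellipse defining $U_t$ has diameter at most $C\delta$. It contains a segment of length at least $2\delta$ in the direction $(-\bar K_t,1)$. Shrink this segment towards a point of $U_t\cap\mathcal B$. This gives a parallel segment $S\subset U_t\cap2\mathcal B$ of length at least $c\min\{1,\delta\}$. If $\lambda_t=0$, the ellipse is a strip and $S$ exists trivially.

On $U_t$, the quantity $a+b\bar K_t$ varies by at most $2d_t^2$, and at $\theta_t$ it equals $f(\theta_t)+O(|z_t|)$. Its modulus is therefore bounded away from one, from below. For $\theta\in S$, (3) and $p(\theta)\ge p(\theta_t)$ give
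$$(K(\theta)-\bar K_t)^2\le C(z_t^2+d_t^2).$$
In particular $\bar K_t$ is close to $K(\theta)$ on $S$. By (5), the derivative of $K$ along $S$ is then bounded away from zero. So the squared length of $S$ is at most $C(z_t^2+d_t^2)$. □

**LEMMA 3.** *Given the constants in (11) and (14), the following holds for all small $\chi>0$ and large $n_t$. If (11), (14) and*
$$v_t\ge\chi d_t^2\tag{15}$$
*hold at time $t$, then (15) holds at time $t+1$. Almost surely, if (14) holds for all large $t$, then so does (15), for some random $\chi>0$.*

*Proof.* For large $n_t$ we have $d_{t+1}\le d_t$, so it suffices to show $\lambda_{t+1}\ge\chi n_{t+1}d_t^2$. This is clear if $v_t\ge C_1\chi d_t^2$.

Otherwise $\mu_t/\lambda_t\ge d_t^2/(C_1\chi)$, and (14) gives $z_t^2\ge d_t^2$. Then $\lambda_{t+1}-\lambda_t\ge x_t^2d_t^2/C_1\ge\chi x_t^2d_t^2$, as required.

For the last assertion, we need only one late time with $\lambda_t>0$ to start the induction. If $\lambda_t=0$, then (14) gives $z_t\ne0$, and so $\lambda_{t+1}>0$ almost surely. □

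By (8), condition (15) makes the diameter of the ellipse $O(d_t)$.

**PROOF OF THEOREM 3.** i) The right side of (12) is $O(n_t^\alpha\log n_t)=o(\mu_t)$, so eventually $\theta^\circ\in U_t$. Lemmas 2 and 3 give (15). Hence $\hat\theta_t$ and $\theta_t$ tend to $\theta^\circ$, and $K_t\to K^\circ$. The loop is eventually a uniform contraction, so $n_t=O(t)$ and (7) follows.

ii) Fix $\pi>0$. By the proof of i), there is a small $\chi>0$ such that, when $\varepsilon=0$, (15) holds at any given large time $T$ with probability at least $1-\pi$.

For large $T$, uniformly in $|\varepsilon|\le1$, the following hold for all $t\ge T$ with probability at least $1-\pi$: the bounds (11), and
$$\sum_{k<t}\varepsilon_k^2w_k^2\le Ct^{(1+\alpha)/2},\qquad \Big\|\sum_{k<t}\phi_kw_{k+1}\Big\|^2_{(I+V_t)^{-1}}\le C\log n_t.$$
Uniformity follows from (6) and from $|\nu_{k+1}-w_{k+1}|\le k^{-\gamma}|w_k|$.

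On this event, (15) at a time $t\geq T$ implies $V_t\ge I$, and hence
$$|\hat\theta_t-\theta^\circ|^2\le Cn_t^{(1+\alpha)/2}/\lambda_t\le C\chi^{-1}\log^{-s/2}n_t.$$
For large $T$ this puts $\hat\theta_t$ in the ball of Lemma 2 around $\theta^\circ$. Thus (15) at time $T$ propagates forever, and $J=p^\circ$ as in i).

Now fix $T$. The law of $(\nu_2,\dots,\nu_T)$ is continuous in $\varepsilon$ in total variation. Therefore $\liminf_{\varepsilon\to0}P\{J=p^\circ\}\ge1-2\pi$. □

## 5. Failure below the threshold.

Assume from now on that $\gamma<(1-\alpha)/4$. Multiplying $x_t,u_t,w_t$ by $(-1)^t$ changes the signs of $\theta^\circ$, $\Theta$ and $\varepsilon$, and preserves gains and costs. We may therefore take $\varepsilon>0$.

### 5.1. Averaging over blocks.

Fix a self-confirming $\theta^*\in\operatorname{int}\Theta$ with $a^*>0$, allowing $\theta^*=\theta^\circ$. Write $K^*,f^*,g,\kappa$ for the values at $\theta^*$, and put $\sigma^2=1/(1-f^{*2})$. Define
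$$D_t=K(\hat\theta_t)-\bar K_t,\qquad h_t=(1,K_t)V_{t+1}^{-1}(1,K_t)^T=\frac1{n_{t+1}}+\frac{\tilde z_t^2}{\lambda_{t+1}}.$$

A *block* runs from $t=j^2$ to $t'=(j+1)^2$ and has length $\ell=t'-t$. A *weight sequence* $\omega_i$ is one of $1$, $\tilde z_i$ and $g(\theta_i)h_i$, set to zero where undefined. All three are adapted.

A block is *typical* if, for $t<k\le t'$ and each weight sequence,
$$|w_k|\le\log t,\qquad \Big|\sum_{i=t+1}^k(w_i^2-1)\Big|\le\ell^{2/3},$$
$$\Big|\sum_{i=t}^{k-1}\omega_ix_iw_{i+1}\Big|^2\le(t^{-10}+Q_k)\log(t^4+t^{14}Q_k),\qquad Q_k=\sum_{i=t}^{k-1}\omega_i^2x_i^2.$$
By (6) and Gaussian tail bounds, a block is atypical with conditional probability $O(t^{-2})$ given $\mathcal F_t$.

The next lemma is deterministic. It is proved in Appendix A.

**LEMMA 4.** *Fix $\chi>0$. Consider a typical block that starts with*
$$|w_t|\le\log t,\qquad |x_t|\le\log^2t,\qquad \sigma^2/2\le n_t/t\le2\sigma^2,\qquad v_t\ge\chi d_t^2.$$
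*Put $\rho=\varepsilon_t+|r_t|$ and $R=\rho+|\beta_tD_t|$. As*
$$\Delta:=1/t+|\hat\theta_t-\theta^*|+|\bar K_t-K^*|\to0,$$
*the following hold uniformly over such blocks and over $t\le k\le t'$.*

*a) $U_k$ is a whole ellipse, of diameter $O(d_t)$. Also $\hat\theta_k=\theta^*+o(1)$, $|x_k|\le\log^2t$ and $\lambda_k\sim\lambda_t$.*

*b) $n_k-n_t=\sigma^2(k-t)+o(\ell)$ and $n_kr_k-n_tr_t=\varepsilon_t(k-t)+o(\ell\varepsilon_t)$.*

*c) If a weight sequence satisfies $\omega_i\sim\omega$ for $t\le i<t'$, with $t^{-5}\le|\omega|\le1$, then*
$$\sum_{i=t}^{k-1}\omega_ie_i=\omega\big[(k-t)(\varepsilon_t-\sigma^2r_t)+o(\ell\rho)\big].$$

*d) $z_k=D_k+O(d_t)$ and $D_k=D_t+o(|D_t|+d_t)$. For $k<t'$, $h_k\sim h_t$.*

*e) If $|D_t|\ge\chi\varepsilon_t$, then $z_k\sim D_k\sim D_t$ and*
$$n_{t'}D_{t'}-n_tD_t=\ell\,\frac{D_t}{v_t}\Big[\kappa\big(\sigma^2r_t-\varepsilon_t+\sigma^2\beta_tD_t\big)+o(R)\Big]+O(\ell R).\tag{16}$$

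The threshold enters through the relation $d_t=o(\varepsilon_t)$.

### 5.2. Almost sure failure.

Here $\theta^*=\theta^\circ$. We first show that optimality would force consistency.

**LEMMA 5.** *Under the assumptions of Theorem 1, almost surely on $\{J=p^\circ\}$, (15) holds eventually for some $\chi>0$, and $\hat\theta_t\to\theta^\circ$.*

*Proof.* By (12), $\|\theta_t-\theta^\circ\|_{V_t}^2=o(t)$, whether or not $U_t$ is empty. With (13), this gives $(\theta_t-\theta^\circ)\cdot(1,K^\circ)\to0$. Along any sequence of times with $z_t\to0$, we thus have $K(\theta_t)\to K^\circ$ and $f(\theta_t)\to f^\circ$. By (4), $\theta_t\to\theta^\circ$ along that sequence.

An interior minimizer of $\|\theta-\hat\theta_t\|_{V_t}$ is a global minimizer, and so belongs to $U_t$. Lemma 2 therefore applies whenever $t$ is large and $|z_t|$ is small. After decreasing $c$, (14) holds at all large times, and Lemma 3 gives (15). In particular $\lambda_t\ge c\sqrt{t\log t}$, and $\beta_t\to0$ along every sequence with $z_t\to0$. Such a sequence exists because $v_t\to0$.

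Fix $\eta>0$, and let $m$ be the last time up to $t$ with $|\beta_m|\le\eta$. Then $m\to\infty$ with $t$, and $|z_k|\ge c$ for $m<k<t$. By (10), $\sum_{m<k<t}x_k^2=O(\lambda_t)$. The stable recursion
$$x_{k+1}=(a^\circ+b^\circ\bar K_k)x_k+b^\circ z_kx_k+\nu_{k+1},$$
in which $z_k^2x_k^2=O(\lambda_{k+1})$, gives $x_k^2=O(\lambda_k)$ for all large $k$. Hence $\sum_{k=m}^tx_k^2$ and $\sum_{k=m+1}^t\nu_k^2$ are $O(\lambda_t)$.

Now $\nu_k-w_k\to0$, and the law of the iterated logarithm gives $\sum_{k=m+1}^tw_k^2=t-m+o(\lambda_t)$. It follows that $t-m=O(\lambda_t)$. By (10),
$$\lambda_t\beta_t=\lambda_m\beta_m+\sum_{k=m}^{t-1}\tilde z_kx_kw_{k+1}+\sum_{k=m}^{t-1}\tilde z_k(\varepsilon_kx_kw_k-r_kx_k^2).$$
The first sum is $O(\sqrt{\lambda_t\log\lambda_t})$ by (6). The second is $o(1)\sum_{k=m}^{t-1}(1+x_k^2)=o(\lambda_t)$. Thus $|\beta_t|\le\eta+o(1)$. Since $\eta$ is arbitrary and $r_t\to0$, the lemma follows. □

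**PROOF OF THEOREM 1.** Discard a null set and suppose that $J=p^\circ$ on a sample path. Constants may now depend on the path. By Lemma 5, $K_t\to K^\circ$, and so $x_t=O(\sqrt{\log t})$. Lemma 4 therefore applies to all late blocks, with $\chi\le1$ and $\Delta\to0$. By (12) and (13),
$$\sigma^2r_t-\varepsilon_t\sim\Gamma\varepsilon_t,\qquad \beta_t^2v_t=O(\varepsilon_t^2),\qquad\text{where }\Gamma=\frac\gamma{1-\gamma}.\tag{17}$$

Define the barrier
$$B_t=L\varepsilon_t+M(v_t+v_t^{3/2}).$$
We first choose $L\ge1$ large enough for Step 2, and then $M$ large enough for Step 1.

*Step 1: once above the barrier, $|D_t|$ stays above it.* Suppose $|D_t|\ge B_t$ at the start of a late block. Then $D_{t'}\sim D_t$ and $B_{t'}\sim B_t$. So the sign is preserved, and only the case $|D_t|\le2B_t$ needs attention.

In that case (17), $\beta_t\to0$ and $v_t\to0$ give $\beta_tD_t=o(\varepsilon_t)$. As $|D_t|/v_t\ge M$, (16) yields
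$$n_{t'}|D_{t'}|-n_t|D_t|\ge(\kappa\Gamma M/2-C)\,\ell\varepsilon_t,$$
with $C$ independent of $L$ and $M$.

On the other hand, $n_tB_t=Ln_t\varepsilon_t+M(\lambda_t+\lambda_t^{3/2}n_t^{-1/2})$, and $z_k=O(\varepsilon_t+v_t)$ in the block. By (10),
$$n_{t'}B_{t'}-n_tB_t\le(n_{t'}-n_t)\Big[L\varepsilon_t+O(\varepsilon_t^2+v_t^2)-\frac M3v_t^{3/2}\Big]\le2L\sigma^2\ell\varepsilon_t.$$
For large $M$, we conclude that $|D_{t'}|\ge B_{t'}$.

Two cases remain. At all late block starts, either $|D_t|\ge B_t$ with a constant sign, or $|D_t|<B_t$.

*Step 2: $|D_t|$ cannot stay above the barrier.* Say $D_t>0$. The other sign is treated by reversing the inequalities. Then $z_k\ge L\varepsilon_k/2$ for all large $k$. By (10), (13) and summation by parts,
$$K^\circ-\bar K_t=\sum_{k\ge t}\frac{x_k^2z_k}{n_{k+1}}\ge\Big(\frac L{2\gamma}+o(1)\Big)\varepsilon_t.\tag{18}$$

Lemma 4c), with weights $\tilde z_i$, gives within each block
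$$\lambda_k\beta_k-\lambda_t\beta_t=-\Gamma D_t\varepsilon_t\,[k-t+o(\ell)].$$
The decrements over whole blocks have an infinite sum, since $\sum\varepsilon_k^2=\infty$. Consecutive decrements have ratio tending to one. Hence $\beta_k<0$ for all large $k$.

By (5) and (9),
$$K_k-K^\circ=-(\kappa+o(1))\beta_k+O(r_k+d_k)\ge-C\varepsilon_k.$$
Averaging with weights $x_k^2$ gives $\bar K_t-K^\circ\ge-C'\varepsilon_t$ for large $t$, where $C'$ is independent of $L$. For large $L$ this contradicts (18).

*Step 3: $|D_t|$ cannot stay below the barrier.* In this case $z_k=O(\varepsilon_k+v_k)$, so
$$\lambda_t\le\lambda_{t_0}+C\sum_{k=t_0}^{t-1}x_k^2(\varepsilon_k^2+v_k^2).$$
We have $v_k\to0$ and $\sum_{k<t}x_k^2\varepsilon_k=O(n_t\varepsilon_t)$. For large $t_0$, therefore,
$$v_t/\varepsilon_t\le C+\tfrac12\max_{t_0\le k\le t}v_k/\varepsilon_k.$$
It follows that $v_k=O(\varepsilon_k)$ and $z_k=O(\varepsilon_k)$.

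We now compute the change in $p(\theta_t)-gr_t$ in two ways. Put $\Phi(K,r)=F(K,a^\circ+b^\circ K+r)$. By (3),
$$p(\theta_t)=\Phi(\bar K_t,r_t)+O(d_t^2+z_t^2).$$
The gradient of $\Phi$ at $(K^\circ,0)$ is $(0,g)$. Between times $T$ and $4T$, both $\bar K_t$ and $r_t$ change by $O(\varepsilon_T)$. Hence
$$p(\theta_{4T})-p(\theta_T)-g(r_{4T}-r_T)=o(\varepsilon_T).\tag{19}$$

The second computation uses optimism. Apply one least squares update to the selected model:
$$\theta'=\theta_k+V_{k+1}^{-1}\phi_k(x_{k+1}-\theta_k\cdot\phi_k).$$
Then $\theta'-\hat\theta_{k+1}=V_{k+1}^{-1}V_k(\theta_k-\hat\theta_k)$, whose squared $V_{k+1}$-norm is at most $\mu_k\le\mu_{k+1}$. So $\theta'\in U_{k+1}$ and $p(\theta_{k+1})\le p(\theta')$. By (5), (8) and Taylor's formula,
$$p(\theta_{k+1})-p(\theta_k)\le g(\theta_k)h_k\xi_k+Ch_k\xi_k^2/\lambda_k,\qquad \xi_k=x_k(x_{k+1}-\theta_k\cdot\phi_k).$$

Here $\xi_k^2/\lambda_k=o(\varepsilon_k)$. Also $\xi_k=e_k+o(\varepsilon_k)x_k^2$, because
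$$(\theta_k-\theta^\circ)\cdot(1,K_k)=r_k+O(d_k^2)+o(|z_k|).$$
Sum over a block using Lemma 4c) and d). Since $\det V_k/\det V_{k+1}=1-x_k^2h_k$, we obtain
$$p(\theta_{t'})-p(\theta_t)\le-(g\Gamma+o(1))\,\ell\varepsilon_th_t=-\Big(\frac{g\Gamma}{\sigma^2}+o(1)\Big)\varepsilon_t\log\frac{n_{t'}\lambda_{t'}}{n_t\lambda_t}.$$
Lemma 4b), in contrast, gives
$$r_{t'}-r_t=-\Big(\frac\Gamma{\sigma^2}+o(1)\Big)\varepsilon_t\log\frac{n_{t'}}{n_t}.$$

For square $T$, the left side of (19) is therefore at most $-c\,\varepsilon_T\log(\lambda_{4T}/\lambda_T)+o(\varepsilon_T)$. Thus $\lambda_{4T}/\lambda_T\to1$, and so $\lambda_{4^i}=e^{o(i)}$. This contradicts $\lambda_t\ge c\sqrt t$.

Both cases are impossible. By Lemma 1, $J>p^\circ$ almost surely. □

### 5.3. A loss of fixed size.

Let $\theta^*$ be as in Theorem 2. Put $\beta^*=b^*-b^\circ\ne0$ and $\varsigma=-\operatorname{sign}\beta^*$. The following lemma is proved in Appendix B.

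**LEMMA 6.** *There is $c>0$ with the following property. For each small $\tau>0$, there are arbitrarily large squares $T$ at which, with positive probability,*
$$|\hat\theta_T-\theta^*|\le\tau^2,\qquad c\tau\le\varsigma D_T\le\tau,\qquad c\tau^2\le v_T\le\tau^2,$$
$$|n_T/T-\sigma^2|\le\tau,\qquad |x_T|,|w_T|\le1.$$

**PROOF OF THEOREM 2.** Choose $A$ large, then $\tau$ small, and then $T$ large, with $\varepsilon_T\le\tau^2$. Put $\chi=1/(A\sigma^2)$. Implied constants may depend on $A$, but not on $\tau$ or $T$. Here $o(1)$ denotes a quantity that these choices make uniformly small.

With positive probability, the event of Lemma 6 occurs and all subsequent blocks are typical. On this event we prove by induction that every block from $T$ onwards satisfies the assumptions of Lemma 4 with $\Delta\le\sqrt\tau$, and starts with
$$A^{-1}\le\varsigma D_t/r_t\le A.\tag{20}$$
At time $T$ this holds because
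$$r_T=(\hat\theta_T-\theta^\circ)\cdot(1,\bar K_T)=-\beta^*D_T+O(\tau^2).$$

Suppose it holds up to the block starting at $t$. Summing Lemma 4b) gives, for $T\le k\le t'$,
$$n_k=(\sigma^2+o(1))k,\qquad r_k\asymp\tau T/k+\varepsilon_k,\qquad \sigma^2r_k\ge(1+\gamma)\varepsilon_k.\tag{21}$$
Thus Lemma 4e) applies in each of these blocks, and $|z_k|\asymp|D_k|\asymp r_k$. By (10),
$$v_k\asymp\tau^2T/k+\varepsilon_k^2,\qquad \bar K_k=K^*+O(\tau).$$
In particular $d_k^2\le v_k\le C\tau r_k$.

It also follows that $K(\hat\theta_{t'})=K^*+O(\tau)$ and $f(\hat\theta_{t'})=f^*+O(\tau)$. By (4), $\hat\theta_{t'}=\theta^*+O(\tau)$. So the assumptions of Lemma 4 hold again at $t'$, with $\Delta\le\sqrt\tau$.

It remains to check (20). Over a block the ratio changes by a factor $1+o(1)$, so we need only consider the ranges $[1/A,2/A]$ and $[A/2,A]$. The relative increment of $n_tr_t$ is positive and $O(\ell/t)$.

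- In the lower range, (21) shows that the bracket in (16) is at least $cr_t$ when $A$ is large. The relative increment of $n_t|D_t|$ is then at least $(c/\tau-C)\ell/t$, so the ratio increases.
- In the upper range, $\beta_tD_t\le-|\beta^*|Ar_t/4$, so the bracket is at most $-cr_t$. Then $n_t|D_t|$ decreases, and so does the ratio.

This completes the induction. By Lemma 4a) and b), each block has average cost $(q+K^{*2})\sigma^2+o(1)=p(\theta^*)+o(1)$. For small $\tau$, this gives $|J-p(\theta^*)|<\eta$. □

## Appendix A

We prove Lemma 4. Its assumptions give
$$\ell=o(\lambda_t),\qquad \ell/t=o(d_t),\qquad d_t=o(\varepsilon_t),\qquad \sqrt{\ell\log t}=o(\ell\varepsilon_t).$$

*a)* We use induction on $k$. Suppose $|a^\circ+b^\circ K_i|\le(1+f^*)/2$ for $t\le i<k$. Typicality gives $|x_k|\le\log^2t$ and $\sum_{i=t}^kx_i^2=O(\ell)$. Hence $n_k\sim n_t$, $\lambda_k\sim\lambda_t$ and $\bar K_k=K^*+o(1)$. Moreover,
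$$\hat\theta_k-\hat\theta_t=V_k^{-1}\sum_{i=t}^{k-1}\phi_i(x_{i+1}-\hat\theta_t\cdot\phi_i)=O(\ell/\lambda_t)=o(1).$$
The ellipse at time $k$ has diameter $O(d_t)$, so it lies in $\Theta$. Thus $K_k=K^*+o(1)$, which continues the induction. This also proves $z_k=D_k+O(d_t)$.

*b)* We now have $x_{i+1}=f^*x_i+w_{i+1}+o(|x_i|+|w_i|)$. Square this equation and sum, and separately multiply it by $w_{i+1}$ and sum. Typicality gives
$$\sum_{i=t}^{k-1}x_i^2=\sigma^2(k-t)+o(\ell),\qquad \sum_{i=t}^{k-1}x_iw_i=k-t+o(\ell).\tag{22}$$
Since $\sum_{i=t}^{k-1}x_iw_{i+1}=o(\ell\varepsilon_t)$, b) follows. In particular $r_k-r_t=O(\ell\rho/t)$.

*c)* Write $e_i=x_iw_{i+1}+(\varepsilon_ix_iw_i-r_ix_i^2)$. Suppose $\omega_i=O(G)$, with $t^{-5}\le G\le1$. By typicality, the first part contributes $o(G\ell\varepsilon_t)$. The absolute values of the second part sum to $O(\ell\rho)$. Hence
$$\sum_{i=t}^{k-1}\omega_ie_i=O(G\ell\rho).\tag{23}$$
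If $\omega_i\sim\omega$, we may replace $\omega_i$ by $\omega$ in the second part. Then (22) gives c).

*d)* Put $Z=d_t+\max_{t\le i<t'}|z_i|$. By (10) and (23),
$$\lambda_k(\beta_k-\beta_t)=\sum_{i=t}^{k-1}\tilde z_i(e_i-\beta_tz_ix_i^2)=O\big(\ell Z(\rho+|\beta_t|Z)\big).\tag{24}$$
Also $\bar K_k-\bar K_t=O(\ell Z/t)$. By (9),
$$\hat\theta_k-\hat\theta_t=(\beta_k-\beta_t)(-\bar K_k,1)+\big(r_k-r_t-\beta_t(\bar K_k-\bar K_t)\big)(1,0).$$
Using (5), we obtain
$$K(\hat\theta_k)-K(\hat\theta_t)=-(\kappa+o(1))(\beta_k-\beta_t)+O\big(\ell(\rho+|\beta_t|Z)/t\big).\tag{25}$$
Thus $D_k-D_t=o(Z)$. It follows that $Z=O(S)$, where $S=|D_t|+d_t$, and hence $D_k-D_t=o(S)$.

The selected model may jump from one end of the ellipse to the other. We show that $z_k^2$ nevertheless varies slowly. Put $\delta_k=\sqrt{\mu_k/\lambda_k}=O(d_t)$, and write the points of $U_k$ as
$$\theta=\hat\theta_k+y\,d_k^2(1,0)-u\,\delta_k(-\bar K_k,1),\qquad y^2+u^2\le1.$$
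Let $H=(1+b^{*2}p(\theta^*))\sigma^2$. By (5) and (3), uniformly on $U_k$,
$$K(\theta)-\bar K_k=D_t+\kappa\delta_tu+o(S),$$
$$p(\theta)=C_k+g\,d_t^2y-H(D_t+\kappa\delta_tu)^2+o(S^2),$$
where $C_k$ does not depend on $\theta$. The coordinate $u$ of each $\theta_k$ in the block therefore maximizes, up to $o(1)$, the same function
$$m_0\sqrt{1-u^2}+(m_1+m_2u)^2,\qquad |u|\le1.$$
Its coefficients $m_0=gd_t^2/(HS^2)$, $m_1=D_t/S$ and $m_2=\kappa\delta_t/S$ are bounded.

For any $m_0,m_2\ge0$ and any $m_1$, all exact maximizers give the same value of $(m_1+m_2u)^2$. This is obvious if $m_2=0$. Otherwise a maximizer has $m_1u\ge0$, and $W=u^2$ maximizes
$$m_0\sqrt{1-W}+2|m_1|m_2\sqrt W+m_2^2W.$$
This function is strictly concave or strictly increasing, so $W$ is unique.

By compactness, $z_k^2-z_t^2=o(S^2)=o(z_t^2+d_t^2)$. Since $d_t^2/\lambda_t=O(1/n_t)$, we obtain $h_k\sim h_t$.

*e)* Now $d_t=o(|D_t|)$, so $z_i\sim D_i\sim D_t$ and $Z\sim|D_t|$. Applying c) and (22) to the sum in (24) gives
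$$\lambda_{t'}(\beta_{t'}-\beta_t)=\ell D_t\big[\varepsilon_t-\sigma^2r_t-\sigma^2\beta_tD_t+o(R)\big].$$
Insert this and (25) into the identity
$$n_{t'}D_{t'}-n_tD_t=n_{t'}\big[K(\hat\theta_{t'})-K(\hat\theta_t)\big]+\sum_{i=t}^{t'-1}x_i^2\big[K(\hat\theta_t)-K_i\big].$$
By (24) and (25), $K(\hat\theta_t)-K_i=o(R)+O(d_t)=o(R)$. The last sum is therefore $o(\ell R)$, and (16) follows. □

## Appendix B

We prove Lemma 6. Given $\mathcal F_k$, the next state has a positive density, whatever the plant and $\varepsilon$. Consequently, for finite $k$, the laws of $(w_1,x_2,\dots,x_k)$ under different plants are equivalent. We may also prescribe finitely many further states $x_k$ as functions of the past, up to errors $2^{-k}$, and retain positive probability. All prescriptions below are meant in this sense.

Put $K'=K^*-\varsigma\tau$ and $f'=a^*+b^*K'$. Let $\theta'$ be the model given by (4) for the pair $(K',f')$. For small $\tau$, it is interior and has a positive pole. Fix $\tau$; in this appendix $o(1)$ refers to $t\to\infty$.

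Apply the proof of Theorem 3i) to the plant $\theta'$ with white noise, and use Egorov's theorem and the equivalence of laws. For all large $t$, with positive probability, $|w_1|\le1$ and at time $k=t-2$
$$\hat\theta_k=\theta'+o(1),\qquad n_k\asymp t,\qquad \lambda_k\ge ct^{(1+\alpha)/2},\qquad |x_k|\le\log t.$$

*Making the ellipse thin.* Choose $\zeta$ with $\zeta(1+\alpha)>2$ and $2\zeta\alpha<1+\alpha$. This is possible because $4\alpha<(1+\alpha)^2$. Prescribe
$$x_{t-1}=0,\qquad x_t=t^{\zeta/2},\qquad x_{t+1}=\hat\theta_t\cdot\phi_t.$$
The first two observations change the estimate by $O(t^{-1/2}\log^2t)$. The third changes it by at most $2^{-t}$ in the $V_{t+1}$-norm. Thus $\hat\theta_{t+1}=\theta'+o(1)$.

Also $n_{t+1}\sim t^\zeta$, and $ct^{(1+\alpha)/2}\le\lambda_{t+1}\le Ct$ by (10). The choice of $\zeta$ gives
$$\mu_{t+1}=o(\lambda_{t+1}),\qquad \lambda_{t+1}^2=o(n_{t+1}\mu_{t+1}).$$
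By the first relation, $K_t$, $K_{t+1}$ and $\bar K_{t+1}$ all equal $K'+o(1)$. By the second, Lemma 2 at $\theta'$ gives $z_{t+1}^2\ge c\mu_{t+1}/\lambda_{t+1}$. Since $x_{t+1}^2\asymp n_{t+1}$, we obtain
$$\lambda_{t+2}/\lambda_{t+1}\ge c\,n_{t+1}\mu_{t+1}/\lambda_{t+1}^2\to\infty.$$

*Moving the estimate.* Write $\hat\theta_{t+1}=(\hat a,\hat b)$, and put
$$\theta^\sharp=\hat\theta_{t+1}+(b^*-\hat b)(-\bar K_{t+1},1).$$
The definition of $f'$ gives $\theta^\sharp=\theta^*+o(1)$. From $k=t+1$ onwards, prescribe $x_{k+1}=\theta^\sharp\cdot\phi_k$. The normal equations give
$$\|\hat\theta_k-\theta^\sharp\|_{V_k}\le\|\hat\theta_{t+1}-\theta^\sharp\|_{V_{t+1}}+1=O\big(\sqrt{\lambda_{t+1}}\big).$$
By (8), $\hat\theta_k=\theta^*+o(1)$ uniformly for $k\ge t+2$. By induction over these times, $n_k=O(t^\zeta)$, $\mu_k=o(\lambda_k)$ and $K_k=K^*+o(1)$. Up to the prescribed errors, $x_k$ decays with ratio $f^*+o(1)$.

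*Stopping.* In the distribution of past gains weighted by $x_k^2$, the weights at $K'$ and $K^*$ are asymptotic to
$$t^\zeta(1+f'^2)\qquad\text{and}\qquad t^\zeta f'^4\sigma^2.$$
All earlier weights are negligible. Let $\pi$ be the fraction at $K'$. It is bounded away from $0$ and $1$, uniformly for small $\tau$.

Stop at the first square $T$ exceeding $t^\zeta(1+f'^2+f'^4\sigma^2)/\sigma^2$. Then
$$n_T/T=\sigma^2+o(1),\qquad D_T=\varsigma\pi\tau+o(1),\qquad v_T=\pi(1-\pi)\tau^2+o(1).$$
Finally $x_T=o(1)$. The recursion $w_{k+1}=\nu_{k+1}-\varepsilon_kw_k$, with $|\nu_{k+1}|\le|x_{k+1}|+C|x_k|$, gives $w_T=o(1)$. Taking $t$ large proves the lemma. □
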